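# A SHORT CONVERGENCE PROOF FOR THE PROXIMITY CONTROL ALGORITHM OF MIXED $H_2/H_\infty$ SYNTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Apkarian, Noll and Rondepierre for their nonsmooth mixed $H_2/H_\infty$ algorithm. The hypotheses are theirs: the data are defined on the whole space, are of class $C^2$ uniformly in the frequency, and are weakly coercive. Every inner loop is then finite, the serious iterates are bounded, and each of their accumulation points is a F. John point or a critical point of constraint violation. The proof follows the progress predicted by the working model, and takes no limits of subgradients or of models. A separate argument shows that the statement on accumulation points does not need coercivity.

**Key words.** Mixed $H_2/H_\infty$ control, nonsmooth optimization, bundle method, proximity control, global convergence.

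**AMS subject classifications.** 93B36, 49J52, 90C26, 90C34

## 1. Introduction

In mixed $H_2/H_\infty$ synthesis one minimizes the $H_2$ norm of one closed-loop channel while bounding the $H_\infty$ norm of another. The problem was first approached through Riccati equations [2], and then through matrix inequalities [16]. Apkarian, Noll and Rondepierre [1] treated it as a nonsmooth semi-infinite program in the controller gains, and applied a bundle method to a progress function of Polak [14]. Their main result [1, Theorem 6.5] says that, for smooth and weakly coercive data on $\mathbb R^n$, all accumulation points of the serious iterates are critical.

The proof in [1] treats the inner and the outer loop by two separate limit arguments. Each must first deal with a proximity parameter that might tend to infinity, and each ends by passing to the limit in a subgradient inequality.

Related methods for wider classes of functions are developed in [13, 9, 6], and bundle methods for composite functions in [15, 7]. The closest later analysis that we know for constrained programs is due to Sempere, de Oliveira and Royset [17, Theorem 4.1]. It uses the same progress function, but does not cover the algorithm of [1]: the acceptance test is different, the proximity parameter may never decrease, and the model error obeys a global quadratic bound. The limit is taken by epigraphical nesting, and the bundle iterations need a separate analysis.

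We prove the theorem of [1], for the same algorithm and under the same hypotheses, from three facts about the predicted progress $p$ and the proximity parameter $\delta$.

1. Near a noncritical point, $p$ stays away from $0$ as long as $\delta$ is bounded.
2. If the serious iterates are bounded, then $\delta$ is bounded over the entire run.
3. Neither an infinite inner loop nor an infinite bounded sequence of serious steps can keep $p$ away from $0$.

The first fact is obtained from one fixed test step. It serves both loops and replaces both limit arguments.

The individual estimates have forerunners, and our contribution is their reduction to this scheme. Bounding the predicted progress from below by comparison in the proximal subproblem underlies Polak's optimality functions [14] and the proximal gap analysis of Díaz and Grimmer [8]. The estimate behind the second fact occurs in [1, Lemma 6.2], where it is used asymptotically. Using such an estimate as a threshold is familiar from trust region theory [4, Chapter 6] and is also done in [17]. Aggregation is due to Kiwiel [11]. The monotonicity estimate (4.1) is classical [5], and (4.2) is a variant of the usual comparison of consecutive trial points; see for instance [12, Lemmas 2 and 3]. No result of these works is used below. We rely only on the rules of subdifferential calculus stated in the text.

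Section 2 fixes the hypotheses. Section 3 describes the algorithm and proves the first fact. Section 4 proves the other two and the theorem.

## 2. Problem setting

We consider the program

$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x):=\max_{\omega\in[0,\infty]}\lambda_1(G(x,\omega))\le\gamma_\infty^2, \tag{2.1}
$$

where $x\in\mathbb R^n$, the matrix $G(x,\omega)$ is Hermitian, and $\lambda_1$ is the largest eigenvalue. In the application $x$ collects the controller gains, $f$ is a squared $H_2$ norm, and $G=T_\infty^HT_\infty$ for the $H_\infty$ channel $T_\infty$. As in the convergence theory of [1], the data are defined for all $x\in\mathbb R^n$, and closed-loop stability is not treated as an additional constraint.

Throughout, $f$ is of class $C^2$. The map $G$ is jointly continuous and of class $C^2$ in $x$, with $G''$ bounded on $B\times[0,\infty]$ for every bounded set $B$. This is the sense in which smoothness is understood in [1]; see the proof of Lemma 5.2 there. It makes $G'$ a locally uniform limit of difference quotients, so $G'$ is jointly continuous and $g$ is locally Lipschitz.

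The weak coercivity hypotheses of [1] are the following.

- $(H_1)$ There is no sequence of infeasible points with $\|x^j\|\to\infty$ along which $g$ decreases strictly.
- $(H_2)$ There is no sequence of feasible points with $\|x^j\|\to\infty$ along which $f$ decreases strictly.

We write $\partial$ for the Clarke subdifferential, and $\partial_1$ when it acts on the first of two arguments. We use three rules for locally Lipschitz functions [3, Sections 2.2 and 2.3]:

- At a local minimum $x$ of $u$ we have $0\in\partial u(x)$.
- If $w$ is of class $C^1$, then $\partial(u+w)(x)=\partial u(x)+\nabla w(x)$.
- The subdifferential of a finite maximum lies in the convex hull of the subdifferentials of its active terms.

## 3. Nonsmooth algorithm

### 3.1. Optimality conditions

Put $c=g-\gamma_\infty^2$ and fix $\mu>0$. The progress function is

$$
F(y;x)=\max\big\{f(y)-f(x)-\mu[c(x)]_+\,;\ c(y)-[c(x)]_+\big\}. \tag{3.1}
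$$

It is jointly continuous, and $F(x;x)=0$. We call $x$ *critical* if $0\in\partial_1F(x;x)$.

**Lemma 3.1.** *Let $x$ be critical. If $x$ is infeasible, it is a critical point of constraint violation, that is, $0\in\partial g(x)$. If $x$ is feasible, it satisfies the F. John conditions: for some $t\in[0,1]$,*

$$
0\in t\nabla f(x)+(1-t)\partial g(x),\qquad (1-t)c(x)=0 .
$$

*Proof.* The maximum rule gives the inclusion, with weight zero on any inactive branch of (3.1). If $c(x)>0$, the first branch is negative at $y=x$, so $t=0$. If $c(x)<0$, the second is negative, so $t=1$. □

### 3.2. First local model

Since $\lambda_1(A)=\max_{\|e\|=1}e^HAe$, the function $F(\cdot;x)$ is the maximum of the smooth functions

$$
y\mapsto f(y)-f(x)-\mu[c(x)]_+,\qquad y\mapsto e^HG(y,\omega)e-\gamma_\infty^2-[c(x)]_+, \tag{3.2}
$$

where $\|e\|=1$ and $\omega\in[0,\infty]$. Let $\mathcal G(x)$ be the convex hull of their first-order Taylor polynomials at $x$. This is a compact set of affine functions, which we call *planes*. The local model is

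$$
\widetilde F(y;x)=\max_{\ell\in\mathcal G(x)}\ell(y).
$$

It is convex in $y$, and $\widetilde F(x;x)=0$.

**Lemma 3.2.** *For every bounded set $B$ there are $M,L>0$ such that, for all $x\in B$, the planes in $\mathcal G(x)$ have gradients of norm at most $M$, and*

$$
|F(x+h;x)-\widetilde F(x+h;x)|\le L\|h\|^2\qquad\text{whenever }\|h\|\le1. \tag{3.3}
$$

*Proof.* Let $M$ and $2L$ bound the gradients and the Hessians of the functions (3.2) within distance $1$ of $B$. At $x+h$ each function differs from its Taylor polynomial by at most $L\|h\|^2$. The same then holds for the two maxima. □

### 3.3. Working model and tangent program

A *working model* at $x$ is a function $\widetilde F_k(\cdot;x)=\max_{\ell\in\mathcal G_k}\ell$, where $\mathcal G_k\subset\mathcal G(x)$ is nonempty, compact and convex. Given $\delta_k>0$, the trial point $y^{k+1}$ solves the tangent program

$$
v_k=\min_{y\in\mathbb R^n}\ \widetilde F_k(y;x)+\tfrac{\delta_k}{2}\|y-x\|^2. \tag{3.4}
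$$

We denote the step and the *predicted progress* by

$$
d_k=y^{k+1}-x,\qquad p_k=-\widetilde F_k(y^{k+1};x).
$$

Minimality and $\widetilde F_k\le\widetilde F$ give

$$
v_k=-p_k+\tfrac{\delta_k}{2}\|d_k\|^2\ \le\ \widetilde F(x+h;x)+\tfrac{\delta_k}{2}\|h\|^2\qquad\text{for all }h\in\mathbb R^n. \tag{3.5}
$$

In particular, $h=0$ gives

$$
v_k\le0,\qquad\text{that is,}\qquad \|d_k\|^2\le 2p_k/\delta_k. \tag{3.6}
$$

**Lemma 3.3.** *Suppose $\bar x$ is not critical, and let $\Delta>0$. There are $\varepsilon>0$ and a neighborhood $U$ of $\bar x$ such that $p_k\ge\varepsilon$ for every $x\in U$, every working model at $x$, and every $\delta_k\in(0,\Delta]$.*

*Proof.* Take $L$ from Lemma 3.2 for the unit ball $B$ around $\bar x$, and put $C=L+\Delta/2$. The function $h\mapsto F(\bar x+h;\bar x)+C\|h\|^2$ vanishes at $0$. It has no local minimum there, since its subdifferential at $0$ is $\partial_1F(\bar x;\bar x)$. Fix $h$ with $\|h\|\le1$ at which it is negative. By (3.3) and continuity of $F$, there are $\varepsilon>0$ and a neighborhood $U\subset B$ of $\bar x$ with

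$$
\widetilde F(x+h;x)+\tfrac\Delta2\|h\|^2\ \le\ F(x+h;x)+C\|h\|^2\ \le\ -\varepsilon\qquad\text{for all }x\in U. \tag{3.7}
$$

Now (3.5) gives $p_k\ge\varepsilon$. □

Two planes are retained when a trial point is rejected. A *cutting plane* is any $\ell_k\in\mathcal G(x)$ with

$$
\ell_k(y^{k+1})=\widetilde F(y^{k+1};x).
$$

The *aggregate plane* is

$$
\ell_k^*(y)=-p_k-\delta_kd_k^T(y-y^{k+1}).
$$

It belongs to $\mathcal G_k$. Indeed, optimality in (3.4) means that $-\delta_kd_k$ is a subgradient of the working model at $y^{k+1}$. For a maximum over a compact convex set of planes, the subgradients at a point are exactly the gradients of the planes active there [10, Section VI.4.4].

### 3.4. The algorithm

---

**Algorithm 1** (proximity control algorithm of [1]). Parameters: $0<\gamma<\widetilde\gamma<\Gamma<1$.

1. **Initialization.** Choose $x^1$ and $\delta_{\rm init}>0$. Put $\delta^+=\delta_{\rm init}$ and $j=1$.
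2. **Outer loop.** Put $x=x^j$. Stop if $x$ is critical.
3. **Start of inner loop.** Choose a working model $\widetilde F_1$ at $x$. Put $\delta_1=\delta^+$ and $k=1$.
4. **Trial step.** Solve (3.4) and form
$$
\rho_k=-F(y^{k+1};x)/p_k,\qquad \widetilde\rho_k=-\widetilde F(y^{k+1};x)/p_k .
$$
5. **Serious step.** If $\rho_k\ge\gamma$, accept $x^{j+1}=y^{k+1}$. In that case put $\delta^+=\delta_k/2$ if $\rho_k>\Gamma$ and $\delta^+=\delta_k$ if not, increase $j$, and return to step 2.
6. **Null step.** Otherwise choose $\mathcal G_{k+1}$ containing $\ell_k$ and $\ell_k^*$.
7. **Proximity control.** Put $\delta_{k+1}=2\delta_k$ if $\widetilde\rho_k\ge\widetilde\gamma$, and $\delta_{k+1}=\delta_k$ if not. Increase $k$ and return to step 4.

---

The inner loop is entered only at noncritical points. Lemma 3.3 with $\bar x=x$ and $\Delta=\delta_k$ therefore shows that $p_k>0$ at all times, so the quotients are well defined.

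*Remark.* In [1] the sets $\mathcal G_k$ also keep a plane that is exact at $x$ and the plane coming from $f$, and they may keep anticipated cutting planes. The plane coming from $f$ serves as $\ell_k$ whenever it is active in $\widetilde F$ at $y^{k+1}$. All these choices are allowed above, so every run of the algorithm in [1] is covered. □

## 4. Management of the proximity parameter

One bound on the proximity parameter serves both loops.

**Lemma 4.1.** *Suppose the serious iterates of a run, finite or infinite in number, lie in a bounded set. Then all proximity parameters of that run are bounded by one constant $\Delta$.*

*Proof.* Take $M,L$ from Lemma 3.2 for that set, and suppose a value $\delta_k\ge M$ is doubled in step 7. The plane $\ell_k^*$ has gradient $-\delta_kd_k$, so $\|d_k\|\le M/\delta_k\le1$. By (3.3) and (3.6),

$$
\widetilde\gamma-\gamma\ <\ \widetilde\rho_k-\rho_k=\frac{F(y^{k+1};x)-\widetilde F(y^{k+1};x)}{p_k}\ \le\ \frac{L\|d_k\|^2}{p_k}\ \le\ \frac{2L}{\delta_k}.
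$$

Hence only values below $\delta^\sharp=\max\{M,\,2L/(\widetilde\gamma-\gamma)\}$ are ever doubled. No other operation increases the parameter, within an inner loop or between two of them. So we may take $\Delta=\max\{\delta_{\rm init},2\delta^\sharp\}$. □

### 4.1. Finiteness of inner loop

**Lemma 4.2.** *Every inner loop ends with a serious step.*

*Proof.* Suppose the inner loop at $x$ is infinite. The run then has finitely many serious iterates, so Lemma 4.1 allows only finitely many doublings. For all large $k$ we thus have $\delta_k=\delta$ constant and $\widetilde\rho_k<\widetilde\gamma$. By Lemma 3.3 we also have $p_k\ge\varepsilon$ for a fixed $\varepsilon>0$.

For these $k$ we evaluate the two retained planes at $y^{k+2}$, where both are at most $-p_{k+1}$. The aggregate plane gives

$$
v_{k+1}\ \ge\ -p_k-\delta d_k^T(d_{k+1}-d_k)+\tfrac\delta2\|d_{k+1}\|^2\ =\ v_k+\tfrac\delta2\|d_{k+1}-d_k\|^2. \tag{4.1}
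$$

Since $v_k\le0$, it follows that $d_{k+1}-d_k\to0$. The cutting plane has the value $-\widetilde\rho_kp_k$ at $y^{k+1}$ and a gradient of norm at most $M$. It gives

$$
p_{k+1}\ \le\ \widetilde\gamma\,p_k+M\|d_{k+1}-d_k\|. \tag{4.2}
$$

Therefore $p_{k+1}\le p_k-(1-\widetilde\gamma)\varepsilon/2$ for all large $k$, which is impossible for a positive sequence. □

### 4.2. Convergence of outer loop

We can now prove the main result, which is Theorem 6.5 of [1] together with the boundedness of the iterates.

**Theorem 4.3.** *Let $f$ and $G$ be as in Section 2, and assume $(H_1)$ and $(H_2)$. Then Algorithm 1 either stops at a critical point, or generates a bounded infinite sequence of serious iterates, every accumulation point $\bar x$ of which satisfies $0\in\partial_1F(\bar x;\bar x)$. Each such final point or accumulation point is a critical point of constraint violation or a F. John point of (2.1).*

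*Proof.* The last assertion is Lemma 3.1. Suppose the algorithm does not stop. By Lemma 4.2 the sequence $x^j$ is infinite. Let $\pi_j>0$ be the predicted progress of the step accepted at $x^j$, so that $F(x^{j+1};x^j)\le-\gamma\pi_j$.

1) We read this inequality in (3.1). If $x^j$ is feasible, then $x^{j+1}$ is feasible and $f$ drops by at least $\gamma\pi_j$. If $x^j$ is infeasible, then $g$ drops by at least $\gamma\pi_j$. Put $\Phi=f$ if some iterate is feasible, and $\Phi=g$ otherwise. In both cases

$$
\Phi(x^{j+1})\le\Phi(x^j)-\gamma\pi_j\qquad\text{for all large }j. \tag{4.3}
$$

A subsequence with $\|x^j\|\to\infty$ would contradict $(H_2)$ in the first case and $(H_1)$ in the second. So the sequence is bounded.

2) Since the $x^j$ are bounded, so are the values $\Phi(x^j)$, and (4.3) gives $\pi_j\to0$. By Lemma 4.1 the proximity parameters are bounded. If an accumulation point were not critical, Lemma 3.3 would give $\pi_j\ge\varepsilon>0$ for infinitely many $j$, a contradiction. □

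*Remark.* Several parts of the argument in [1] have no counterpart here. In the inner loop we do not show that the model error tends to zero or that the trial points converge. In the outer loop we do not show that the aggregate subgradients tend to zero, and we do not trace a subsequence back to its last doubling. We also need no common bound on all trial points. This is useful because the bound in [1, Lemma 6.1] involves $1/\delta_1$, and step 5 may halve the parameter arbitrarily often. □

### 4.3. The role of coercivity

The following complement is not needed for Theorem 4.3. Its proof adapts a standard argument from trust region theory [4, Chapter 6].

**Proposition 4.4.** *Let $f$ and $G$ have the smoothness of Section 2, without assuming $(H_1)$ or $(H_2)$. Then every accumulation point of an infinite sequence of serious iterates is critical.*

*Proof.* Suppose $\bar x$ is a noncritical accumulation point. It suffices to show that the sequence is bounded, since part 2) of the preceding proof then gives a contradiction.

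Inequality (4.3) did not use coercivity, and $\Phi(x^j)$ has the cluster value $\Phi(\bar x)$. Hence $\sum_j\pi_j<\infty$.

By (3.7) there are $\varepsilon>0$, $r\in(0,1)$ and $h$ with $\|h\|\le1$ such that $\widetilde F(x+h;x)\le-\varepsilon$ on the ball $V=\{x:\|x-\bar x\|\le2r\}$. For a trial step from $x\in V$, put $t=\min\{1,\|d_k\|\}$ and use $th$ in (3.5). Since $\|th\|\le\|d_k\|$, convexity and $\widetilde F(x;x)=0$ give

$$
-p_k\le\widetilde F(x+th;x)\le-t\varepsilon .
$$

Consequently $\|x^{j+1}-x^j\|\le\pi_j/\varepsilon$ whenever $x^j\in V$ and $\pi_j<\varepsilon$.

Choose $J$ with $\|x^J-\bar x\|\le r$ and $\sum_{j\ge J}\pi_j<\varepsilon r$. By induction, the steps taken from $x^J$ onwards have total length at most $r$, and the iterates stay in $V$. So the sequence is bounded. □

## 5. Conclusion

For smooth data on $\mathbb R^n$, convergence of the proximity control algorithm rests on two bounds. The predicted progress is bounded below near noncritical points when the proximity parameter is bounded, and that parameter is bounded along bounded runs. The two retained planes then exclude an infinite inner loop, and descent excludes a noncritical accumulation point. Weak coercivity is needed only to keep the iterates bounded, so that accumulation points exist.
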